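\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\uP}{\underline{P}}

\begin{document}

\title{Entrywise convergence of Newton and modified Newton methods for third-order multilinear PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For third-order multilinear PageRank with $n\ge2$ states and damping factor $\alpha<1/2$, the Newton and modified Newton iterates started at zero increase to the solution. We ask how many steps are needed, in the worst case and in exact arithmetic, until every entry has a prescribed relative accuracy. For Newton's method we determine this number to within seven steps. For fixed $\alpha$ and fixed accuracy it is exactly $n$ once $n$ is large. If each derivative is used at least twice and at most a fixed number of times, it is $n$ plus a delay that does not vanish with $n$ when $\alpha$ is near $1/2$, and we identify this delay. We also give a variant that needs only $O(n^3\log n)$ operations for fixed $\alpha$ and accuracy. None of the bounds depends on the entries of the tensor or of the teleportation vector.

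\vspace{2mm}\noindent\textbf{Keywords}: multilinear PageRank, modified Newton method, entrywise relative error, monotone convergence, Strahler number.
\end{abstract}

\section{Introduction}
PageRank scores the pages of a network by the stationary distribution of a surfer who follows links with probability $\alpha$ and otherwise restarts from a distribution $v$ \cite{page}. Gleich, Lim and Yu \cite{gly} introduced a version for surfers with memory. Let $\uP$ be a third-order stochastic tensor on $n$ states, so that $\uP_{ijk}\ge0$ and $\sum_i\uP_{ijk}=1$, and let $R$ be its $n\times n^2$ flattening. A multilinear PageRank vector is a stochastic solution of
\begin{equation}\label{mpr}
x=\alpha R(x\otimes x)+(1-\alpha)v .
\end{equation}

For $\alpha<1/2$ there is exactly one such vector $x_*$, and Newton's method started at zero converges to it quadratically \cite{gly}. Guo \cite{guo} studied the modified Newton method, in which one factorized derivative serves for several steps, and proved that its iterates increase entrywise to $x_*$. His theorem gives no rate, and his experiments measure the residual in the 1-norm. A norm says little about the low scores, which can be arbitrarily small when $v$ is concentrated on a few states. This raises the question of how long one has to wait until \emph{every} entry has correct leading digits. It is not obvious that the waiting time is bounded over all tensors of a given size.

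Najafi Kalyani and Poloni \cite{kp} treat the entrywise effect of perturbations and rounding errors on \eqref{mpr}. Iteration counts for entrywise accuracy have been studied for Newton's method on general polynomial systems with nonnegative coefficients. Esparza, Kiefer and Luttenberger \cite{ekl} show that, for strongly connected quadratic systems whose coefficients are ratios of $b$-bit integers, $4bn2^n+i$ steps give $i$ correct bits of every entry. They obtain $7bn+i$ if all constant terms are positive. Stewart, Etessami and Yannakakis \cite{sey} give bounds without strong connectivity. These results also cover singular problems, but the bounds grow with the bit length of the data. Bounds that do not involve the data are known in algebraic settings. Newton's method terminates in $n$ steps over commutative idempotent semirings \cite{npa}, and Luttenberger and Schlund \cite{ls} extend this to a count of derivation trees. These results do not estimate the relative error over the reals. We know of no earlier entrywise iteration count for the modified method.

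In this paper we answer the question for $n\ge2$ and $0<\alpha<1/2$, with initial value zero and exact arithmetic. Let $K$ be the worst-case number of steps needed for entrywise relative error $\delta\le1/4$, and let $\theta=\operatorname{artanh}(1-2\alpha)$.
\begin{itemize}
\item For Newton's method, Theorem \ref{thmN} gives $K$ to within $7$ for all $n,\alpha,\delta$ in this range. For fixed $\delta$ it reads
\[
K=n+\max\{0,\ \log_2(1/\theta)-\log_2\log_2 n\}+O(1).
\]
Thus the delay caused by $\alpha$ being near $1/2$ shrinks as $n$ grows. For fixed $\alpha,\delta$ and large $n$, we have $K=n$ exactly.
\item If each derivative is used between $2$ and $m$ times, the delay persists. For fixed $m$ and $\delta$, Theorem \ref{thmM} gives $K=n+k_*+O(1)$, where $k_*$ is the first step with 1-norm error at most $(1-2\alpha)/(2\alpha)$.
\item No choice of update steps avoids $n$ steps, which cost order $n^4$ operations in a dense implementation. For fixed $\alpha$ and $\delta$, Theorem \ref{thmS} shows that $O(\log n)$ factorizations suffice, and that a sorted sweep reduces the total cost to $O(n^3\log n)$.
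\end{itemize}
The main tool is a scalar recursion that bounds the entrywise error for every tensor and every choice of update steps (Lemma \ref{upper}).

Inequalities between vectors or matrices are entrywise. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector and $I$ for the identity. From now on $\log$ means $\log_2$, and
\[
n\ge2,\quad 0<\alpha<\tfrac12,\quad 0<\delta\le\tfrac14,\quad \gamma=1-2\alpha=\tanh\theta .
\]

Section 2 describes the algorithms. Section 3 contains the theorems and their proofs. Section 4 evaluates the bounds for the parameters used in \cite{guo}, and Section 5 concludes.

\section{The Modified Newton Method and a Sorted Sweep}
Put $B(x,y)_i=\alpha\sum_{b,c}\uP_{ibc}x_by_c$. Then \eqref{mpr} is $\F(x)=0$, where
\[
\F(x)=x-B(x,x)-(1-\alpha)v,\qquad \F'_xy=y-B(x,y)-B(y,x).
\]
If $x\ge0$ and $e^Tx\le1$, the matrix $I-\F'_x$ is nonnegative with column sums $2\alpha e^Tx<1$. Hence $(\F'_x)^{-1}$ exists, is nonnegative, and has column sums $1/(1-2\alpha e^Tx)$.

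We state the method of \cite{guo}, which is of Shamanskii type \cite{kelley}, with all steps numbered consecutively. A \emph{schedule} is a sequence $n_0,n_1,\ldots$ of positive integers, possibly ending with $\infty$. Its \emph{update indices} are $0,n_0,n_0+n_1,\ldots$, and $z(k)$ is the largest update index not exceeding $k$.

\medskip\noindent\textbf{Modified Newton Algorithm.} Set $x_0=0$ and, for $k=0,1,\ldots$,
\begin{equation}\label{iter}
x_{k+1}=x_k-(\F'_{x_{z(k)}})^{-1}\F(x_k).
\end{equation}

Newton's method is the case $z(k)=k$. For given $n$, $\alpha$ and schedule, define
\[
E(k)=\sup_{\uP,\,v}\ \max_{i:\,(x_*)_i>0}\frac{(x_*-x_k)_i}{(x_*)_i},\qquad K=\min\{k:E(k)\le\delta\}.
\]
The supremum is over all stochastic $\uP$ and $v$ on $n$ states. Since the iterates increase, $E$ is nonincreasing.

The second algorithm also keeps one derivative fixed. It determines the entries of the correction one at a time, always taking the largest candidate. This selection rule comes from Dijkstra's algorithm and Knuth's extension of it to grammars \cite{knuth}.

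\medskip\noindent\textbf{Sorted Sweep.} Given an iterate $x_r$, factorize $\F'_{x_r}$ and set $y=0$, $S=\emptyset$. Repeat the following $n$ times, and then return $\hat x=x_r+y$.
\begin{enumerate}
\item Compute $t=(\F'_{x_r})^{-1}\bigl(B(y,y)-\F(x_r)\bigr)$.
\item Choose $i\notin S$ with $t_i$ maximal, set $y_i=t_i$, and add $i$ to $S$.
\end{enumerate}

Each round changes $B(y,y)$ by $t_i(B(e_i,y)+B(y,e_i))+t_i^2B(e_i,e_i)$. This update and the triangular solves cost $O(n^2)$ operations. The whole sweep therefore costs $O(n^3)$, like one step of \eqref{iter}.

\section{Convergence Analysis}
\subsection{Preliminaries}
We first write the iterates as sums over trees. For Newton's method this is the representation by tree dimension, or Strahler number, of \cite{npa}; see also \cite{ls}. We need it for an arbitrary schedule.

A \emph{tree} is a finite rooted tree with labels in $\{1,\ldots,n\}$, in which each node has either no children or a left and a right child. Its \emph{weight} is a product over its nodes. A leaf labelled $i$ contributes $(1-\alpha)v_i$. A node labelled $i$ whose left and right children are labelled $b$ and $c$ contributes $\alpha\uP_{ibc}$.

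A single node has \emph{level} $1$. If the two subtrees of the root have levels $p\le q$, the tree has level $q$ when $p\le z(q-1)$, and level $q+1$ otherwise. So a tree with two subtrees has level at most $k+1$ exactly when
\begin{equation}\label{rule}
\begin{gathered}
\text{both subtrees have level}\le k,\ \text{or}\\
\text{one has level }k+1\text{ and the other has level}\le z(k).
\end{gathered}
\end{equation}

\begin{lemma}\label{trees}
The trees with root label $i$ have total weight $(x_*)_i$, and those of level at most $k$ have total weight $(x_k)_i$. In particular, $0\le x_k\le x_{k+1}\le x_*$ and $\F(x_k)\le0$.
\end{lemma}
\begin{proof}
Summing over trees of bounded height gives the iterates of $y\mapsto(1-\alpha)v+B(y,y)$ from zero. They increase and satisfy $e^Ty\le1$. So the sum over all trees is a nonnegative solution of \eqref{mpr} with $s=e^Ty\le1$. Summing \eqref{mpr} gives $(1-s)(1-\alpha-\alpha s)=0$. Hence $s=1$, and this solution is $x_*$.

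With $z=z(k)$, the step \eqref{iter} is equivalent to
\begin{equation}\label{iter2}
x_{k+1}=(1-\alpha)v+B(x_k,x_k)+B(x_z,x_{k+1}-x_k)+B(x_{k+1}-x_k,x_z).
\end{equation}
By \eqref{rule}, the sums over trees of level at most $k$ satisfy the same recursion, and they vanish for $k=0$. They therefore equal $x_k$. Finally, the level of a subtree is at most that of the tree, so $x_k\le(1-\alpha)v+B(x_k,x_k)$.
\end{proof}

The 1-norm error obeys a scalar recursion, as observed for the Newton residual in \cite{gly}. Put
\[
\varepsilon_k=\frac{2\alpha}{\gamma}\|x_*-x_k\|_1,\qquad g_k=\frac1{1+\varepsilon_k}=\frac{\gamma}{1-2\alpha e^Tx_k}.
\]

\begin{lemma}\label{scalar}
The numbers $\varepsilon_k$ are nonincreasing and do not depend on $n$, $\uP$ or $v$. Moreover:
\begin{itemize}
\item[(a)] $\varepsilon_{k+1}\le\varepsilon_k\varepsilon_{z(k)}$ and $g_{k+1}\le2g_k$;
\item[(b)] if $z(k)=k$, then $\varepsilon_{k+1}\le\frac12\min\{\varepsilon_k,\varepsilon_k^2\}$;
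\item[(c)] for Newton's method, $g_k=\tanh(2^k\theta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $c_k=1-2\alpha e^Tx_k=\gamma(1+\varepsilon_k)$ and $z=z(k)$. Then $c_0=1$ and $4\alpha e^T\F(x_k)=\gamma^2-c_k^2$. Summing \eqref{iter} gives
\[
c_{k+1}=c_k-\frac{c_k^2-\gamma^2}{2c_z},\qquad\text{that is,}\qquad
\varepsilon_{k+1}=\varepsilon_k\,\frac{2\varepsilon_z-\varepsilon_k}{2(1+\varepsilon_z)} .
\]
Since $c_z\ge c_k\ge\gamma$, parts (a) and (b) follow. For $z=k$ we get $g_{k+1}=2g_k/(1+g_k^2)$. As $g_0=\tanh\theta$, this gives (c).
\end{proof}

For nonnegative nondecreasing sequences $f,h$ on $\{0,1,\ldots\}$ and $z=z(k)$, define
\begin{align*}
\Phi_k(f,h)&=f(k)h(k)+f(z)\bigl(h(k+1)-h(k)\bigr)+\bigl(f(k+1)-f(k)\bigr)h(z)\\
&=f(z)\bigl(h(k+1)-h(k)\bigr)+f(k)\bigl(h(k)-h(z)\bigr)+f(k+1)h(z).
\end{align*}
This form is symmetric and bilinear. The second line shows that it is monotone in $f$, and by symmetry it is monotone in $h$. Write
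\[
\Phi_k(f)=\Phi_k(f,f)=f(k)^2+2f(z)\bigl(f(k+1)-f(k)\bigr).
\]
Then
\begin{equation}\label{phi}
f(k)^2\le\Phi_k(f)\le f(k)\bigl(2f(k+1)-f(k)\bigr)\le f(k+1)^2,
\end{equation}
with equality in the middle when $z(k)=k$. In particular, $\Phi_k(f)$ is nondecreasing in $k$.

\subsection{Two comparison lemmas}
Define sequences $u_0,u_1,\ldots$ by
\begin{equation}\label{u}
u_0\equiv1,\qquad u_{j+1}(0)=0,\qquad u_{j+1}(k+1)=g_{z(k)}\,\Phi_k(u_j).
\end{equation}
By \eqref{phi}, each $u_j$ is nondecreasing with values in $[0,1]$. It depends only on $\alpha$ and the schedule.

The proof of the next lemma removes one label at a time, as do the dimension bounds in \cite{npa,ls}. It cuts a tree at a last occurrence of the root label, in analogy with the last-exit decomposition of a random walk. The key point is that the loss above the cut can be bounded using only the 1-norm error.

\begin{lemma}\label{upper}
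For every schedule, $E(k)\le1-u_n(k)$.
\end{lemma}
\begin{proof}
For a set $S$ of labels, call a tree with all labels in $S$ an $S$-tree. Let $x^S_*$ and $x^S_k$ be the sums of Lemma \ref{trees} restricted to $S$-trees. We prove by induction on $|S|$ that
\begin{equation}\label{ind}
x_k^S\ge u_{|S|}(k)\,x_*^S\qquad\text{for all }k.
\end{equation}
The lemma is the case $|S|=n$. The claim is trivial for $S=\emptyset$, for $k=0$, and in the entries outside $S$. Let $|S|=j+1$, $i\in S$, $S'=S\setminus\{i\}$, $k\ge0$ and $z=z(k)$.

\emph{The decomposition.} In an $S$-tree with root label $i$, walk down from the root as follows. Go left if the left subtree contains the label $i$. Otherwise go right if the right subtree contains it. Otherwise stop. The walk ends at a node labelled $i$. We call the subtree rooted there the \emph{core}; it is a leaf, or its two subtrees are $S'$-trees.

Each move leaves a \emph{side tree} behind. This is an $S$-tree for a move to the left and an $S'$-tree for a move to the right. Conversely, take any path with labels in $S$ that begins and ends with $i$, any such side trees, and any core. Together they form an $S$-tree whose walk is the given path. The decomposition is therefore a bijection.

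For $a,b\in S$, the total weight of a move from $a$ to $b$, including its side tree, is
\[
L_{ab}=\alpha\sum_c\Bigl(\uP_{abc}(x_*^S)_c+\uP_{acb}(x_*^{S'})_c\Bigr).
\]
The column sums of $L$ are at most $2\alpha$. Hence $G=(I-L)^{-1}=\sum_{h\ge0}L^h$ has column sums at most $1/\gamma$, and
\[
(x_*^S)_i=G_{ii}\,C,\qquad C=(1-\alpha)v_i+B(x_*^{S'},x_*^{S'})_i .
\]

Define $\tilde L$ in the same way as $L$, with $x_z^S,x_z^{S'}$ in place of $x_*^S,x_*^{S'}$, and put $H=(I-\tilde L)^{-1}$. Let $\tilde C$ be the total weight of the cores of level at most $k+1$. If the core has level at most $k+1$ and all side trees have level at most $z$, then \eqref{rule}, applied upwards along the path, shows that the tree has level at most $k+1$. Thus
\[
(x_{k+1}^S)_i\ge H_{ii}\,\tilde C .
\]

\emph{The core.} Put $f_b(h)=(x_h^{S'})_b$. By \eqref{rule}, the induction hypothesis and the monotonicity of $\Phi_k$,
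\[
\tilde C=(1-\alpha)v_i+\alpha\sum_{b,c}\uP_{ibc}\Phi_k(f_b,f_c)\ge\Phi_k(u_j)\,C .
\]

\emph{The path.} From $H=I+H\tilde L$ we get $H_{ia}\le2\alpha\max_bH_{ib}$ for $a\ne i$. So $H_{ii}$ is the largest entry in row $i$ of $H$. The vectors $x_*^S-x_z^S$ and $x_*^{S'}-x_z^{S'}$ are sums over some of the trees of level greater than $z$, so they lie between $0$ and $x_*-x_z$. Hence $L-\tilde L$ is nonnegative, with column sums at most $2\alpha\|x_*-x_z\|_1=\gamma\varepsilon_z$. The identity $G=H+H(L-\tilde L)G$ now gives
\[
G_{ii}\le H_{ii}\bigl(1+e^T(L-\tilde L)Ge_i\bigr)\le H_{ii}(1+\varepsilon_z).
\]

Combining these estimates, $(x_{k+1}^S)_i\ge g_z\Phi_k(u_j)\,G_{ii}C=u_{j+1}(k+1)(x_*^S)_i$. This proves \eqref{ind}.
\end{proof}

We shall use \eqref{u} in terms of $\rho_j=1-u_j$. Since
\[
1-\Phi_k(u_j)=2\rho_j(z)\rho_j(k)-\rho_j(k)^2+2\bigl(1-\rho_j(z)\bigr)\rho_j(k+1)
\]
with $z=z(k)$, we have
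\begin{equation}\label{rho}
\rho_{j+1}(k+1)\le(1-g_{z(k)})+2\rho_j(k+1)+
\begin{cases}\rho_j(k)^2,&z(k)=k,\\ 2\rho_j(k),&z(k)<k.\end{cases}
\end{equation}

The next lemma shows that a recursion close to \eqref{u} is realized by a family of tensors.

\begin{lemma}\label{lower}
For every schedule there are nondecreasing sequences $\varphi_2,\varphi_3,\ldots$ with values in $[0,1]$ such that
\begin{itemize}
\item[(a)] $\varphi_2(k)\le g_k$ and $\varphi_{j+1}(k+1)=\Phi_k(\varphi_j)$ for all $j\ge2$ and $k\ge0$;
\item[(b)] $E(k)\ge1-\varphi_j(k)$ for $2\le j\le n$ and $k\ge0$.
\end{itemize}
Moreover $E(n-1)=1$, so that $K\ge n$.
\end{lemma}
\begin{proof}
Let $v=e_1$ and $0<t<1$. Set
\[
\uP_{211}=t,\qquad \uP_{212}=\uP_{221}=1,\qquad \uP_{j+1,j,j}=1\quad(2\le j<n).
\]
Let all other $\uP_{ibc}$ with $i\ge2$ be zero, and choose $\uP_{1bc}$ to make the tensor stochastic. The entries $\xi_j$ of $x_*$ satisfy
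\[
\xi_1\ge1-\alpha,\qquad \xi_2=\frac{\alpha t\xi_1^2}{1-2\alpha\xi_1},\qquad \xi_{j+1}=\alpha\xi_j^2\quad(2\le j<n).
\]
They are all positive, and $\xi_1\to1$ as $t\to0$.

By \eqref{iter2}, the ratios $\psi_j(k)=(x_k)_j/\xi_j$ satisfy $\psi_{j+1}(k+1)=\Phi_k(\psi_j)$ for $2\le j<n$. The second entry of $\F(x_k)\le0$ gives $(x_k)_2\le\alpha t/(1-2\alpha e^Tx_k)$. Hence $\limsup_{t\to0}\psi_2(k)\le g_k$.

By a diagonal argument, choose a sequence $t\to0$ along which all $\psi_j(k)$ converge, and call the limits $\varphi_j(k)$. For $j>n$, define $\varphi_j$ by the recursion in (a) and $\varphi_j(0)=0$. Then (a) and (b) hold. Finally, $x_1=(1-\alpha)e_1$ gives $\varphi_2(1)=0$, and \eqref{phi} gives $\varphi_j(j-1)=0$ for all $j$.
\end{proof}

\subsection{Entrywise convergence of Newton's method}
In this subsection $z(k)=k$. We estimate the error after $n+r$ steps from above and from below.

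\begin{lemma}\label{Nup}
Let $r\ge0$ be an integer and $\tau=2^r\theta$. Then
\begin{itemize}
\item[(a)] $E(n+r)\le\frac13\bigl(25\exp(-2\tau)\bigr)^{2^{n-1}}$;
\item[(b)] $E(n+r)\le2^{-2^{\,n-T_+}}$ if $n\ge T_+$, where $T_+=2^{48/\tau}$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $p_r(j)=u_j(j+r)$ and $q_r(j)=1-p_r(j)$. By Lemma \ref{upper}, $E(n+r)\le q_r(n)$. We have $p_r\le p_{r+1}$, and \eqref{u} and \eqref{rho} become
\begin{align}
p_r(j+1)&=g_{j+r}\,p_r(j)\bigl(2p_{r+1}(j)-p_r(j)\bigr),\label{p}\\
q_r(j+1)&\le(1-g_{j+r})+2q_{r+1}(j)+q_r(j)^2.\label{q}
\end{align}

(a) Let $w_r=\exp(-2^{r+1}\theta)$. Then $w_{r+1}=w_r^2$ and $1-g_{j+r}\le2w_r^{2^j}$. We show by induction on $j$ that
\begin{equation}\label{qa}
q_r(j)\le\tfrac13(25w_r)^{2^{j-1}}\qquad\text{for all }r\ge0 .
\end{equation}
This holds for $j=0$ because $q_r(0)=0$. If it holds for $j$, then \eqref{q} gives
\[
q_r(j+1)\le2w_r^{2^j}+\tfrac23(5w_r)^{2^j}+\tfrac19(25w_r)^{2^j}
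\le\bigl(\tfrac2{25}+\tfrac2{15}+\tfrac19\bigr)(25w_r)^{2^j},
\]
and the last constant is less than $1/3$.

(b) Call an integer $T\ge1$ \emph{admissible for $r$} if
\[
p_r(j)\ge\exp(-T)\quad(j\ge0),\qquad q_r(j)\le\tfrac1{16}\,2^{-2^{j-T}}\quad(j\ge T).
\]
If $2^r\theta\ge4$, then $25w_r<1/100$, and $T=1$ is admissible by \eqref{qa}. We claim that if $T$ is admissible for $r+1$, then $64T^2$ is admissible for $r$.

Write $p,q$ for $p_r,q_r$ and $\bar p,\bar q$ for $p_{r+1},q_{r+1}$. For $j\ge1$, \eqref{u} gives $\bar p(j)\le g_{j+r}$. So \eqref{p} and \eqref{q} imply
\begin{align}
p(j+1)&\ge\bar p(j)\bigl(2\bar p(j)-p(j)\bigr)p(j)\ge\bar p(j)^2p(j),\label{p2}\\
q(j+1)&\le3\bar q(j)+q(j)^2.\label{q2}
\end{align}
Since $\sum_{j\ge T}\bar q(j)\le1/16$, we have
\[
\prod_{j\ge1}\bar p(j)\ge\tfrac{15}{16}\exp(-T(T-1))\ge\exp(-T^2).
\]
Also $p(1)=g_r\ge g_{r+1}/2=\bar p(1)/2$. Hence, for all $j$,
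\begin{equation}\label{floor}
p(j)\ge\tfrac12\exp(-T-2T^2)\ge\exp(-4T^2).
\end{equation}

Now let $j\ge T$, so that $\bar q(j)\le1/32$. If $q(j)\le1/4$, then $q(j+1)\le1/4$ by \eqref{q2}. If $q(j)>1/4$, then \eqref{p2} gives
\[
p(j+1)\ge\tfrac{31}{32}\cdot\tfrac{19}{16}\,p(j)\ge\exp(1/8)\,p(j).
\]
Put $J=T+32T^2$. If $q(J)>1/4$, the second case would occur for all $T\le j<J$, and \eqref{floor} would give $p(J)\ge1$, a contradiction. So $q(J)\le1/4$.

It follows that $q(J+h)\le\frac12\,2^{-2^h}$ for all $h\ge0$. Indeed, given this bound for $h$, \eqref{q2} and $J\ge T+1$ give $q(J+h+1)\le(\frac3{16}+\frac14)2^{-2^{h+1}}$. In particular $q(J+2+h)\le\frac1{16}2^{-2^h}$. Since $J+2\le64T^2$, this and \eqref{floor} prove the claim.

Let $d\ge0$ be the least integer with $2^d\tau\ge4$. Applying the claim $d$ times shows that $64^{2^d-1}$ is admissible for $r$. If $d\ge1$, then $2^d<8/\tau$. So in all cases $64^{2^d-1}\le T_+$, and (b) follows.
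\end{proof}

The exponential dependence on $1/\tau$ in part (b) is necessary.

\begin{lemma}\label{Nlow}
Let $r\ge0$ be an integer with $\tau=2^r\theta\le1/64$, and let $T_-=2^{1/(128\tau)}$. Then
\[
E(n+r)\ge2^{-2^{\max\{n-T_-,\,0\}}}.
\]
\end{lemma}
\begin{proof}
For $s\ge0$ and $j\ge2$, put $\pi_s(j)=\varphi_j(j+s)$, with $\varphi_j$ from Lemma \ref{lower}. Then $\pi_s\le\pi_{s+1}\le1$, and \eqref{phi} gives
\begin{equation}\label{pi}
\pi_s(j+1)\le2\pi_s(j)\pi_{s+1}(j),\qquad 1-\pi_s(j+1)\ge\bigl(1-\pi_s(j)\bigr)^2 .
\end{equation}
Let $d\ge0$ be the largest integer with $2^d\tau\le1/64$. Define integers
\[
a_0=4,\quad a_{i+1}=a_i(a_i+1)/2,\qquad j_0=2,\quad j_{i+1}=j_i+a_i .
\]
We claim that
\begin{equation}\label{front}
\pi_{r+d-i}(j_i+h)\le2^{h-a_i}\qquad(0\le i\le d,\ h\ge0).
\end{equation}
By \eqref{pi} it suffices, for each $i$, to treat $h=0$. For $i=0$ we have $\pi_{r+d}(2)\le g_{r+d+2}\le2^{d+2}\tau\le2^{-4}$. Suppose that \eqref{front} holds for some $i<d$, and put $s=r+d-i-1$. Then $\pi_s(j_i)\le\pi_{s+1}(j_i)\le2^{-a_i}$, and \eqref{pi} gives
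\[
\pi_s(j_{i+1})\le2^{-a_i}\prod_{h=0}^{a_i-1}2^{1+h-a_i}=2^{-a_{i+1}}.
\]
This proves the claim.

Since $\pi_r\le\pi_{r+d-i}$, it follows that $\pi_r(j)\le1/2$ for $2\le j\le J$, where $J=j_d+a_d-1$. From $a_{i+1}/2\ge(a_i/2)^2$ and $2^d>1/(128\tau)$ we get $J\ge a_d\ge2^{2^d}\ge T_-$. Using the second inequality of \eqref{pi} for $j\ge J$, we obtain
\[
E(n+r)\ge1-\pi_r(n)\ge2^{-2^{\max\{n-J,\,0\}}}\ge2^{-2^{\max\{n-T_-,\,0\}}}.\qedhere
\]
\end{proof}

These two lemmas give the main result.

\begin{theorem}\label{thmN}
Let $n\ge2$, $0<\alpha<1/2$ and $0<\delta\le1/4$. Put $\ell=\log\log(1/\delta)$, $M=\max\{2,n-\ell\}$ and
\[
\Lambda=\max\Bigl\{n,\ \ n+\log\frac1{\theta\log M},\ \ \ell+\log\frac1\theta\Bigr\}.
\]
Then, for Newton's method started at zero,
\begin{itemize}
\item[(a)] $|K-\Lambda|\le7$;
\item[(b)] $K=n$ if $n\ge\ell+2^{48/\theta}$;
\item[(c)] $K>n$ if $\theta\le1/64$ and $n<\ell+2^{1/(128\theta)}$.
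\end{itemize}
\end{theorem}
\begin{proof}
Note that $\delta=2^{-2^\ell}$ with $\ell\ge1$, and that $K\ge n$ by Lemma \ref{lower}. Parts (b) and (c) follow from Lemmas \ref{Nup}(b) and \ref{Nlow} with $r=0$.

For the upper bound in (a), let $k=\lceil\Lambda\rceil+6$ and $r=k-n$. Then $\tau=2^r\theta\ge64/\log M$. If $n-\ell\ge2$, then $T_+\le M=n-\ell$, and Lemma \ref{Nup}(b) gives $E(k)\le\delta$. Otherwise $M=2$ and $\tau\ge64$, so $25\exp(-2\tau)\le\exp(-\tau)$. Lemma \ref{Nup}(a) then gives
\[
E(k)\le\exp(-2^{k-1}\theta)\le\exp(-2^{\ell+5})\le\delta .
\]
Hence $K\le\Lambda+7$.

For the lower bound, let $r=K-n$ and $\tau=2^r\theta$. If $\tau\le1/64$, then $E(K)\le\delta$ and Lemma \ref{Nlow} force $T_-\le n-\ell\le M$. This gives $\tau\log M\ge1/128$, which also holds if $\tau>1/64$. Thus
\[
K\ge n+\log\frac1{\theta\log M}-7 .
\]
Finally, Lemma \ref{lower} with $j=2$ gives $\delta\ge1-g_K\ge\exp(-2^{K+1}\theta)$, and so $K\ge\ell+\log(1/\theta)-2$.
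\end{proof}

\subsection{Entrywise convergence with reused derivatives}
Let $k_*$ be the first $k$ with $\varepsilon_k\le1$. It depends only on $\alpha$ and the schedule. Since $g_0=\gamma$, Lemma \ref{scalar}(a),(b) shows that, when all $n_i\le m$,
\[
\log(1/\gamma)-1\le k_*\le m\lceil\log(1/\gamma)\rceil .
\]
By Theorem \ref{thmN}(b), these first $k_*$ steps add nothing to the count for Newton's method when $n$ is large. This changes as soon as every derivative is used twice.

\begin{theorem}\label{thmM}
Let $n\ge2$, $0<\alpha<1/2$ and $0<\delta\le1/4$. Suppose that $2\le n_i\le m$ for all $i$, where $m$ is an integer. Then, for the iteration \eqref{iter},
\[
n+k_*-6m-2\ \le\ K\ \le\ n+k_*+m\Bigl(2+\log\bigl(6m+\log(1/\delta)\bigr)\Bigr).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $h=\lceil\log(6m+\log(1/\delta))\rceil$. Take the first update index that is at least $k_*$, and let $r$ be the $h$th update index after it. Then $r\le k_*+m(h+1)$, and Lemma \ref{scalar}(b) gives
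\[
\eta:=\varepsilon_r\le2^{1-2^h}\le25^{-m}\delta .
\]
By Lemma \ref{scalar}(a), $\varepsilon_k\le\eta\,5^{r-k}$ for $k\ge r$. With the convention $z(-1)=-1$, we claim that
\begin{equation}\label{barrier}
\rho_j(k)\le\eta\,5^{\,j+r-z(k-1)}\qquad(j\ge0,\ k\ge j+r).
\end{equation}
This holds for $j=0$ because $\rho_0\equiv0$. Assume it for $j$, let $k\ge j+r$, and put $b=\eta\,5^{j+r-z(k)}$. We must show that $\rho_{j+1}(k+1)\le5b$.

Since $z(k)\ge r$, we have $1-g_{z(k)}\le\varepsilon_{z(k)}\le b$. The hypothesis gives $\rho_j(k+1)\le b$. If $z(k)<k$, then $z(k-1)=z(k)$ and $\rho_j(k)\le b$. If $z(k)=k$, then $b\le\eta$ and $z(k-1)\ge k-m$, so $\rho_j(k)^2\le25^mb^2\le b$. In both cases \eqref{rho} gives the claim.

As $z(n+r-1)\ge n+r-m$, Lemma \ref{upper} and \eqref{barrier} yield $E(n+r)\le5^m\eta\le\delta$.

\emph{Lower bound.} Now let $r=k_*-6m-3$. If $r<0$, the bound follows from $K\ge n$. Otherwise $\varepsilon_{k_*-1}>1$, and the $6m$ indices $r+2,\ldots,k_*-2$ include at least six update indices. By Lemma \ref{scalar}(b), $\varepsilon_{r+2}>64$, so $g_{r+2}<\beta:=1/64$.

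With $\varphi_j$ from Lemma \ref{lower}, put $U_j=\varphi_j(j+r)$ and $V_j=\varphi_j(j+r-1)$. Then $V_2\le U_2\le\beta$, and \eqref{phi} gives
\[
V_{j+1}\le2V_jU_j,\qquad U_{j+1}\le2U_j .
\]
If $j+r$ is not an update index, the definition of $\Phi_{j+r}$ also gives $U_{j+1}\le U_j^2+2V_j$. We show by induction on $j\ge2$ that
\[
V_j\le\beta,\qquad U_j\le6\beta,\qquad\text{and}\quad U_j\le3\beta\ \text{ if $j+r$ is an update index.}
\]
First, $V_{j+1}\le12\beta^2\le\beta$. If $j+r$ is an update index, then $U_{j+1}\le6\beta$, and $j+r+1$ is not an update index because all $n_i\ge2$. Otherwise $U_{j+1}\le36\beta^2+2\beta\le3\beta$. This completes the induction.

Hence $E(n+r)\ge1-U_n\ge1-6\beta>\delta$, and $K\ge n+r+1$.
\end{proof}

Under the schedules of Theorems \ref{thmN} and \ref{thmM}, the number of factorizations grows linearly with $n$. The last theorem shows that a logarithmic number is enough.

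\begin{theorem}\label{thmS}
Let $n\ge2$, $0<\alpha<1/2$ and $0<\delta\le1/4$. Let $x_r$ be the Newton iterate from zero with
\[
r=\max\Bigl\{0,\Bigl\lceil\log\frac{n+\log(1/\delta)}{\theta}\Bigr\rceil\Bigr\}.
\]
Suppose that $\hat x$ is obtained from $x_r$ either
\begin{itemize}
\item[(i)] by $n$ steps of \eqref{iter} with the derivative fixed at $x_r$, or
\item[(ii)] by one sorted sweep.
\end{itemize}
Then $(1-\delta)x_*\le\hat x\le x_*$ for all stochastic $\uP$ and $v$. Both procedures use at most $r+1$ factorizations. With (ii), the total cost is $O((r+1)n^3)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
The cost statements follow from Section 2. By the choice of $r$,
\[
\eta:=1-g_r\le2\exp(-2^{r+1}\theta)\le2\exp(-2n)\,\delta\le\frac{\delta}{n2^n}.
\]
By Bernoulli's inequality, it suffices to prove $g_r^{\,n(2^n-1)}x_*\le\hat x\le x_*$.

In case (i), \eqref{u} and \eqref{phi} give $u_{j+1}(r+j+1)\ge g_r\,u_j(r+j)^2$. Hence $u_n(r+n)\ge g_r^{2^n-1}$, and Lemmas \ref{trees} and \ref{upper} apply.

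In case (ii), put $w=x_*-x_r\ge0$ and
\[
N(y)=(\F'_{x_r})^{-1}\bigl(B(y,y)-\F(x_r)\bigr).
\]
Since $0=\F(x_*)=\F(x_r)+\F'_{x_r}w-B(w,w)$, we have $w=N(w)$. On nonnegative vectors $N$ is nonnegative and monotone, and $N(\mu y)\ge\mu^2N(y)$ for $0\le\mu\le1$.

Let $w^S$ agree with $w$ on $S$ and vanish elsewhere. Suppose that a round starts with $\mu w^S\le y\le w^S$, where $0<\mu\le1$. Initially this holds with $\mu=1$. Then $t=N(y)$ satisfies $\mu^2N(w^S)\le t\le w$. Put $\sigma=\sum_{a\notin S}w_a$ and $d=w-N(w^S)\ge0$. We have
\[
e^Td=\frac{\alpha\bigl((e^Tw)^2-(e^Tw-\sigma)^2\bigr)}{1-2\alpha e^Tx_r}
\le\frac{2\alpha\,e^Tw}{1-2\alpha e^Tx_r}\,\sigma=\eta\sigma .
\]
Let $i$ be the index chosen in this round. Summing $w\le\mu^{-2}t+d$ over the indices outside $S$ gives $\sigma\le n\mu^{-2}t_i+\eta\sigma$. Since $\eta/(1-\eta)=\varepsilon_r$, it follows that
\[
w_i\le\mu^{-2}t_i+\eta\sigma\le\mu^{-2}t_i(1+n\varepsilon_r)\le\mu^{-2}g_r^{-n}t_i .
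\]
So the next round starts with $\mu^2g_r^n$ in place of $\mu$. After $n$ rounds, $g_r^{\,n(2^n-1)}w\le y\le w$. Adding $x_r\ge0$ completes the proof.
\end{proof}

\section{Numerical Examples}
We evaluate the bounds at $n=300$ and the three values of $\alpha$ used in \cite{guo}. The numbers below come from the formulas of Section 3, not from runs of the algorithms.

By Lemma \ref{scalar}(c), Newton's method has
\begin{equation}\label{norm}
\|x_*-x_k\|_1=\frac{\gamma/\alpha}{\exp(2^{k+1}\theta)-1}
\end{equation}
for every tensor. Near the solution, the normalized residual of \cite{guo} is about $\gamma/2$ times this error. For $(\alpha,k)=(0.490,9)$, $(0.495,10)$ and $(0.499,12)$ this gives $5.19\cdot10^{-13}$, $1.29\cdot10^{-13}$ and $3.07\cdot10^{-13}$, the values reported there for a random tensor.

Table \ref{tab} compares normwise and entrywise accuracy for $\delta=2^{-40}$. The range for $K$ comes from Lemmas \ref{lower} and \ref{Nup}(a). In the worst case, Newton's method needs more than twenty times as many steps for entrywise accuracy as for normwise accuracy. With the sorted sweep, five extra Newton steps and one sweep are enough.

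\begin{table}[h]
\centering
\caption{Newton steps for $n=300$ and $\delta=2^{-40}$}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$\alpha$ & 1-norm error $\le\delta$ & entrywise error $\le\delta$ & $r$ in Theorem \ref{thmS}\\ \hline
0.490 & 10 & $300\le K\le307$ & 15\\ \hline
0.495 & 11 & $300\le K\le308$ & 16\\ \hline
0.499 & 13 & $300\le K\le310$ & 18\\ \hline
\end{tabular}
\end{table}

The worst case requires extremely small entries, because the relative error is at most \eqref{norm} divided by the smallest positive entry of $x_*$. For the uniform $v$ used in \cite{guo} we have $x_*\ge(1-\alpha)e/n$, and the 1-norm already controls the entrywise error.

\section{Conclusions}
For third-order multilinear PageRank with $\alpha<1/2$, the entrywise convergence of the Newton and modified Newton methods from zero can be bounded in terms of $n$, $\alpha$ and the schedule alone. The worst-case count for Newton's method is determined to within seven steps, and for fixed $\alpha$ and accuracy it equals $n$ when $n$ is large. Using each derivative between $2$ and $m$ times gives $n+k_*$ steps, up to a term depending only on $m$ and the accuracy. For fixed $\alpha$ and accuracy, a logarithmic number of Newton steps followed by one sorted sweep suffices.

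For $1/2<\alpha<1$, the substitution $x=\frac{1-\alpha}{\alpha}y$ replaces $\alpha$ by $1-\alpha$ in \eqref{mpr}. The results then apply to the minimal nonnegative solution, but not to the stochastic ones. We have not treated $\alpha=1/2$, tensors of higher order, or rounding errors.

\begin{thebibliography}{99}
\bibitem{ekl} J. Esparza, S. Kiefer and M. Luttenberger, Computing the least fixed point of positive polynomial systems, SIAM J. Comput. 39 (2010), 2282--2335.
\bibitem{npa} J. Esparza, S. Kiefer and M. Luttenberger, Newtonian program analysis, J. ACM 57 (2010), Article 33.
\bibitem{gly} D. F. Gleich, L.-H. Lim and Y. Yu, Multilinear PageRank, SIAM J. Matrix Anal. Appl. 36 (2015), 1507--1541.
\bibitem{guo} P.-C. Guo, A modified Newton method for multilinear PageRank, arXiv:1701.05673, 2017.
\bibitem{kelley} C. T. Kelley, Iterative Methods for Linear and Nonlinear Equations, SIAM, Philadelphia, 1995.
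\bibitem{knuth} D. E. Knuth, A generalization of Dijkstra's algorithm, Inform. Process. Lett. 6 (1977), 1--5.
\bibitem{ls} M. Luttenberger and M. Schlund, An extension of Parikh's theorem beyond idempotence, arXiv:1112.2864, 2011.
\bibitem{kp} M. Najafi Kalyani and F. Poloni, Accuracy and componentwise accuracy in multilinear PageRank, arXiv:2506.18356, 2025.
\bibitem{page} L. Page, S. Brin, R. Motwani and T. Winograd, The PageRank citation ranking: bringing order to the web, Technical Report 1999-66, Stanford InfoLab, 1999.
\bibitem{sey} A. Stewart, K. Etessami and M. Yannakakis, Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata, J. ACM 62 (2015), Article 30.
\end{thebibliography}

\end{document}
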